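# The malicious error threshold for learning monotone k-term DNF from positive examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohguro and Maruoka showed that monotone $k$-term DNF can be learned from uniformly distributed positive examples when a fraction $c_k\varepsilon$ of them is malicious, with $c_k$ exponentially small in $k$. We study how much malicious error can be tolerated, and at what cost. For learning to two-sided relative error $\varepsilon$, we give an algorithm that tolerates the rate $\Omega(\varepsilon/(\sqrt k\log(k/\varepsilon)))$. On $n$ variables it runs in time $n^2\log n$ times a quasi-polynomial in $k/\varepsilon$, which is $k^{O(\log k)}$ for fixed $\varepsilon$. The square root is optimal for statistical query algorithms: for fixed $\gamma>0$, small $\varepsilon$ and large $k$ and $n$, the rate $\varepsilon k^{-1/2+\gamma}$ forces complexity $n^{\Omega(\log k)}$. For fixed $\varepsilon$, time $n^{O(\log k)}\,\mathrm{poly}(k)$ suffices even for the rate $\Omega(\varepsilon)$. If false positives are forbidden, as in the original paper, the best constant $c_k$ is $2^{-k}$ up to a factor $O(k)$.

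## 1 Introduction

Two questions have accompanied Valiant's model of learning from its beginning [V84, V85]. One is whether disjunctive normal forms can be learned. The other is how much adversarial data a learner can withstand. Ohguro and Maruoka [OM] treated both for $k$-term MDNF, the monotone DNF formulae with at most $k$ terms, when the learner sees only uniformly distributed positive examples. For constant $k$ their algorithm takes time about $n^k$ and tolerates a malicious error rate $c_k\varepsilon$. The constant supplied by their proof is exponentially small in $k$.

The problem without errors has since been studied further. Sakai and Maruoka [SM] learned $O(\log n)$ terms in polynomial time. With labelled examples and additive error, Servedio [S] reached $2^{O(\sqrt{\log n})}$ terms, and Feldman [F] obtained time $\tilde O(n)(k/\varepsilon)^{O(\log(k/\varepsilon))}$. A polynomial dependence on $k$ is impossible for statistical query algorithms [FG]. For positive examples and relative error, De, Diakonikolas and Servedio [DDS] learned arbitrary $k$-term DNF in time $n^{O(\log(k/\varepsilon))}$.

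Thus the benefit of monotonicity is that it removes $k$ from the exponent of $n$. It does so by making relevant variables biased. These biases may be only about $1/k$, and an error rate of that order erases them. We ask at which error rate the benefit of monotonicity really disappears.

In this paper we show that the answer is $k^{-1/2}$, up to lower order factors, with the negative half proved for statistical query (SQ) algorithms. Fix a relative error $\varepsilon\le1/10$ and an exponent $c$. Let the error rate be $k^{-c}$, with $k$ a large constant. The dependence on $n$ is as follows.

| Error rate $k^{-c}$ | Time (Theorem 4.9) | SQ lower bound (Theorem 5.2) |
|---|---|---|
| $c>1$ | $O(n\log n)$ | |
| $1/2<c<1$ | $O(n^2\log n)$ | $\Omega(n^2)$ |
| $0<c<1/2$ | $n^{O(\log k)}$ | $n^{\Omega(\log k)}$ |

The results also apply to growing $k$. For fixed $\varepsilon$ and $k=2^{O(\sqrt{\log n})}$, we learn in polynomial time at error rate $\Omega(1/(\sqrt k\log k))$, however few satisfying vectors the target has. We know of no earlier algorithm in this model that tolerates a rate $1/\mathrm{poly}(k)$ with a fixed exponent of $n$. These results allow a small set of false positives. Section 6 shows that this is necessary, since otherwise the rate $2^{-k}$ already defeats every algorithm.

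Our main contribution is the algorithm, which has two principal ingredients. The first is an inequality showing that an adversary who hides influential variables from pairwise tests must supply about a $k^{-1/2}$ fraction of the data. The second is a partition of the sample after which only $\mathrm{poly}(k/\varepsilon)$ variables in each part need further attention.

Several ideas are borrowed. Isolating a term by restrictions comes from [OM], and [CM] uses conditioning similarly for mixtures of subcubes. Splitting a sample along a statistic that is concentrated on every true component follows the multifilter of [DKS]. Listing candidate terms and then learning over the list follows [DDS]. Our last step uses $L_1$ regression [KKMS] and the sampling method of [KLM]. The $n^{\Omega(\log k)}$ bound adapts the method of Dachman-Soled, Feldman, Tan, Wan and Wimmer [DFTWW], who showed that the tribes formula is close to a resilient function and deduced hardness of agnostic learning. We carry their argument over to positive examples and to an adversary who can only insert them.

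## 2 Preliminaries

Throughout, $n,k\ge2$ and $0<\varepsilon\le1/2$, and $\log$ has base 2. A formula $h$ on $x_1,\dots,x_n$ is identified with its set of satisfying vectors, and $|h|$ is their number. The empty term and the empty disjunction are allowed. $Var(t)$ is the set of variables of a term $t$.

The target $f$ is a satisfiable formula in $k$-term MDNF. We take it to be non-redundant, so that no set $Var(t)$ contains another. $D_h$ is the uniform distribution on $h$, and $D=D_f$. The *relative error* of a hypothesis $g$ is
$$\mathrm{err}(g)=|f\triangle g|/|f|.$$

Each call to the oracle $\mathrm{POS}^{\mathrm M}_\beta$ is independently *good* with probability $1-\beta$, and then returns a fresh vector from $D$. Otherwise it is *bad*, and the vector is chosen by an adversary who knows $f$ and the whole history. The adversary can imitate any smaller rate.

**Definition.** An algorithm *learns $k$-term MDNF to relative error $\varepsilon$ at rate $\beta$* if, for every target and adversary, it outputs $g$ with $\mathrm{err}(g)\le\varepsilon$ with probability at least $2/3$. It is *proper* if $g$ is in $k$-term MDNF. It has *one-sided error* if the successful output also satisfies $g\subseteq f$.

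For a set $B$ of variables put $\chi_B(v)=\prod_{x_i\in B}(2v_i-1)$, and write $\chi_i$ for $\chi_{\{x_i\}}$. The *spectral norm* of $\phi=\sum_B\hat\phi(B)\chi_B$ is $\sum_B|\hat\phi(B)|$. A *restriction* is a conjunction of literals on distinct variables. It has spectral norm 1.

Let $h$ be monotone. A variable $x_i$ is *pivotal* at $v\in h$ if flipping $v_i$ takes $v$ out of $h$. This forces $v_i=1$. Let $I_V(h)$ be the expected number of pivotal variables in $V$ under $D_h$. Pairing vectors that differ only in coordinate $i$ gives
$$\mathbf E_{D_h}[\chi_i\phi]=\mathbf E_{D_h}[\mathbf 1\{x_i\text{ pivotal}\}\,\phi]\quad\text{if $\phi$ does not depend on $v_i$.}\tag{2-1}$$

We use Hoeffding's inequality and the following standard results. Norms are taken under the uniform distribution.

**Fact 2.1** [H60] If $h$ is monotone, a decreasing event is no more likely under $D_h$ than under the uniform distribution.

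**Fact 2.2** [H64] At least $|g|\log(2^n/|g|)$ edges of the cube leave a nonempty set $g$.

**Fact 2.3** [LMN; O, Chapter 4] For $0<\xi<1/2$, the squared Fourier coefficients of a $k$-term DNF above degree $O(\log^2(k/\xi))$ sum to at most $\xi$.

**Fact 2.4** [O, Theorem 9.22] A function $p$ of degree at most $s$ satisfies $\|p\|_2\le e^s\|p\|_1$.

**Fact 2.5** [AB] If $p$ ranges over a linear space of dimension $\Lambda$ and $y$ over the reals, the sets $\{p>y\}$ have VC dimension at most $\Lambda+1$. With probability $1-\delta$, a sample of size $O((\Lambda+\log(1/\delta))/\eta^2)$ estimates all their probabilities within $\eta$.

## 3 Learning algorithm in the presence of errors

We first describe the idea. The algorithm $L_r$ has a parameter $r\in\{1,2,\infty\}$. The main case is $r=2$, in which it examines single variables and pairs.

Procedure PARTITION divides the sample into cells, keeping almost all examples of each important term together. In each final cell the variables fall into three sets:

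- a set $C$ of variables that are almost always 1;
- a set $R$ of size $\mathrm{poly}(k/\varepsilon)$;
- a set $U$ on which no noticeable positive bias or pairwise correlation remains.

The adversary may have hidden relevant variables in $U$, and we make no attempt to find them. We prove that they can be replaced by constants at little cost. Procedure MAKE_TERMS then lists candidate terms over $C\cup R$, and SELECT builds a hypothesis from the list.

Put $\varepsilon_1=\varepsilon/10$, $\varepsilon_0=\varepsilon/500$, $N=k\lceil\log 2k\rceil$, and
$$a_1=N,\qquad a_2=\min\left\{N,\left\lceil\sqrt{2N\ln(N^2/\varepsilon_0)}\right\rceil\right\},\qquad a_\infty=1.$$
Write $a=a_r$, so that $a\le N\le k^2$. The error rate is $\beta=\varepsilon_0/a$. The other parameters are
$$\lambda=\frac\beta k,\quad \theta=\lambda^4,\quad \Delta=\frac{\lambda\theta^2}{512},\quad M=\left\lceil\frac{256}{\theta\Delta^3}\right\rceil,\quad \eta=\frac{\lambda\theta\Delta^3}{2^{13}},$$
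$$\ell=\min\{\lceil3\log(8/\lambda)\rceil,\ 28k\},\qquad d=\min\{\log^2(k/\varepsilon),\ \varepsilon^{-2}\log k\}.$$

The first sample $S$ has $m=O(\eta^{-2}(k+\ell\log n))$ examples, counted with multiplicity. For $X\subseteq S$ define its *mass* $\mu(X)=|X|/m$, and put $\langle\phi\rangle_X=\frac1m\sum_{v\in X}\phi(v)$. For a restriction $\rho$, let $X_\rho$ be the examples of $X$ that satisfy $\rho$.

```
begin
    draw a sample S of m examples ;
    if r = ∞ then F := {(S, ∅, {x_1,...,x_n})}
    else F := PARTITION(S, r) ;
    𝓛 := union of MAKE_TERMS(X, C, R) over (X, C, R) in F ;
    return SELECT(𝓛) ;
end.
```
Figure 1: Algorithm $L_r$. The members of $F$ are the *final cells*.

```
procedure PARTITION(S, r)
begin
    F := ∅ ; put S in a queue ;
    while the queue is not empty do
        begin
            remove a cell X from the queue ;
            C := {x_i : μ({v in X : v_i = 0}) ≤ θ} ;
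            greedily find a maximal family of disjoint sets B
                with 1 ≤ |B| ≤ r, B ∩ C = ∅ and <χ_B>_X > θ ;
            if the family has fewer than M sets
                then add (X, C, union of the family) to F
            else if its first M sets give an admissible cut
                then put the two sides of one such cut in the queue
            else discard X ;
        end
    return F ;
end
```
Figure 2: Procedure PARTITION

Cuts are defined as follows. Given the sets $B_1,\dots,B_M$, choose a variable $x_{i_s}$ in each $B_s$. Let $\phi_1,\dots,\phi_{2M}$ list the functions $\chi_{B_s}$ and $\chi_{i_s}$, and let $p_j$ be the average of $\phi_j$ over $X$. For $u\in X$ put
$$Z_u(v)=\frac1{2M}\sum_{j=1}^{2M}(\phi_j(u)-p_j)(\phi_j(v)-p_j).$$
Then $|Z_u|\le4$, and $Z_u$ has average 0 over $X$. A *cut* consists of $u\in X$ and a multiple $y\in[0,1]$ of $2\Delta$. Its sides are $\{v\in X:Z_u(v)\le y\}$ and $\{v\in X:Z_u(v)>y\}$. It is *admissible* if both sides have mass at least $\Delta$ and the slab $\{v\in X:|Z_u(v)-y|<\Delta\}$ has mass at most $\lambda/16$.

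```
procedure MAKE_TERMS(X, C, R)
begin
    foreach restriction ρ of at most ℓ variables of R with X_ρ ≠ ∅ do
        output the term whose set of variables is
            C ∪ {x_i in R : fewer than 1/4 of X_ρ have v_i = 0} ;
end
```
Figure 3: Procedure MAKE_TERMS

Procedure SELECT tries guesses $K$ for $|f|$. Put
$$\mathcal L_K=\{t\in\mathcal L:\ \varepsilon_1K/(2k)\le|t|\le2K\}.$$
Let $\xi=(\varepsilon_1/80)^2$ and $w'=\lceil\log(2k^2/\xi)\rceil$. Let $Y(t)$ be the union of those sets $Var(t')-Var(t)$, for $t'\in\mathcal L$, that have at most $w'$ elements. With $d_0=O(d)$ as in Lemma 4.7 below, define
$$\mathcal P_K=\mathrm{span}\{t\chi_B:\ t\in\mathcal L_K,\ B\subseteq Y(t),\ |B|\le2d_0\}.$$

The procedure draws a fresh sample $S'$ of $m'$ examples. For each $K$ and $t\in\mathcal L_K$ it also generates $m''$ uniform *reference points* of $t$. Such a point $x$ has weight $\omega(x)=|t|/(Km'')$ if $t$ is the first term of $\mathcal L_K$ that it satisfies, and weight 0 otherwise. The sizes $m',m''$ are fixed in Lemma 4.8. Writing $z_+=\max\{z,0\}$, put
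$$\hat c_K(p)=\frac1{m'}\sum_{v\in S'}(1-p(v))_+\;+\;\frac12\sum_x\omega(x)\,p(x)_+ .$$

```
procedure SELECT(𝓛)
begin
    draw S' and the reference points ;
    foreach K in {j ε_1 |t| / 2 : t in 𝓛, 1 ≤ j ≤ ⌈4k/ε_1⌉},
            in increasing order, do
        begin
            minimize ĉ_K(p) over p in P_K by linear programming ;
            h_K := a set {p > y}, 0 ≤ y < 1, with least ĉ_K ;
            if ĉ_K(h_K) ≤ 1/2 + 3ε_1 then return h_K ;
        end
end
```
Figure 4: Procedure SELECT

In the *proper version* of $L_r$, the hypothesis $h_K$ is instead found by minimizing $\hat c_K$ over all disjunctions of at most $k$ terms of $\mathcal L_K$.

## 4 Correctness of the learning algorithm

We begin with the inequality responsible for the square root. In it, $\sigma D_h$ stands for the good data and $\nu$ for everything else.

**Lemma 4.1** Let $r\in\{1,2\}$. Let $h$ be a satisfiable monotone function and let $|V|\le N$. Let $\sigma,\theta'\ge0$, and let $\nu$ be a nonnegative measure of total mass $b$. Suppose that
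$$\sigma\mathbf E_{D_h}[\chi_B]+\int\chi_B\,d\nu\le\theta'\qquad\text{for all }B\subseteq V,\ 1\le|B|\le r.$$
Then $\sigma I_V(h)\le2ab+3a^3\theta'+\sigma\varepsilon_0$.

**Proof.** Put $I=I_V(h)$ and $T=\sum_{x_i\in V}\chi_i$. By (2-1), $\mathbf E_{D_h}T=I$. Summing the assumption over singletons gives $\sigma I-Nb\le N\theta'$. This settles the case $a=N$.

Otherwise $r=2$ and $a^2\ge2N\ln(N^2/\varepsilon_0)\ge N$. Consider
$$q=\sum_{x_i\in V}\chi_i\,(T-\chi_i+2a)=(T+a)^2-a^2-|V|.$$
The second expression shows that $q\ge-2a^2$ everywhere. The first shows that $q$ is a nonnegative combination of the $\chi_B$ with $1\le|B|\le2$. Its coefficients sum to at most $N^2+2aN\le3a^4$. Hence
$$\sigma\mathbf E_{D_h}q-2a^2b\le3a^4\theta'.\tag{4-1}$$

Let $\mathrm{piv}(v)$ count the pivotal variables in $V$. The function $T-\chi_i$ does not depend on $v_i$, and equals $T-1$ when $x_i$ is pivotal. So (2-1) gives
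$$\mathbf E_{D_h}q=aI+\mathbf E_{D_h}[\mathrm{piv}\cdot(T-1+a)]\ge aI-N^2\Pr_{D_h}[T\le-a].$$
By Fact 2.1 and Hoeffding's inequality, the last probability is at most $e^{-a^2/(2N)}\le\varepsilon_0/N^2$. Substitute in (4-1) and divide by $a$. □

The next lemma shows that $N$ variables suffice to control any set $U$, even if the terms are long.

**Lemma 4.2** Let $h$ be a satisfiable formula in $k$-term MDNF and let $U$ be a set of variables. There are a set $V\subseteq U$ and a formula $g$ such that:

1. $|V|\le N$, and every term of $h$ that meets $U$ meets $V$;
2. $g$ is obtained by dropping some terms of $h$ and deleting the variables of $U$ from the others;
3. $|g\triangle h|\le2I_V(h)|h|$.

**Proof.** Put $w=\lceil\log2k\rceil$. Call a term *long* if it has more than $w$ variables in $U$. Form $V$ by taking $w$ variables of $U$ from each long term, and all variables of $U$ from each other term.

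Let $h'$ be obtained by fixing $V$ uniformly at random. Take a uniform vector and resample its coordinates in $V$ one at a time. Every intermediate vector is uniform. Resampling $x_i$ therefore changes the value of $h$ with probability $2^{-n}|\{v\in h:x_i\text{ pivotal}\}|$. It follows that $\mathbf E|h'\triangle h|\le I_V(h)|h|$.

With probability at least $1-k2^{-w}\ge1/2$, every long term becomes 0. Conditioning on this event at most doubles the expectation. Some outcome $g=h'$ in the event therefore satisfies (3), and every such outcome satisfies (2). □

We now turn to the sample. Let $G$ be the good examples of $S$, and let $\kappa=\mu(G)$.

**Proposition 4.3** With probability at least $0.95$, we have $\kappa\ge1-2\beta$ and
$$|\langle h\chi_B\rangle_G-\kappa\,\mathbf E_D[h\chi_B]|\le\eta\tag{4-2}$$
for every disjunction $h$ of terms of $f$ and every $B$ with $|B|\le\ell$.

**Proof.** Apply Hoeffding's inequality first to the number of bad calls. Given which calls are good, their examples are independent with distribution $D$. Apply the inequality again, with a union bound over at most $2^k(n+1)^\ell$ pairs $(h,B)$. □

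We assume these conclusions from now on. Call a term $t$ of $f$ *heavy* if $D(t)\ge\lambda$. Let $G_t$ be the good examples that satisfy $t$. For heavy $t$, (4-2) gives $\mu(G_t)\ge\lambda/4$. It also gives $|\langle t\chi_B\rangle_G-\mu(G_t)\mathbf E_{D_t}\chi_B|\le2\eta$. Thus, if $\phi$ has degree at most $\ell$ and spectral norm at most $c$,
$$\left|\operatorname{avg}_{G_t}\phi-\mathbf E_{D_t}\phi\right|\le c\eta',\qquad\text{where }\eta'=8\eta/\lambda=\theta\Delta^3/1024.\tag{4-3}$$

**Proposition 4.4** PARTITION makes fewer than $1/\Delta$ cuts. Each heavy term $t$ has a final cell $(X,C,R)$, called its *home*, such that $|G_t-X|\le\frac\theta8|G_t|$ and $C\subseteq Var(t)$.

**Proof.** For $r=\infty$ there is nothing to prove. Otherwise the cells form a binary tree whose leaves are disjoint and have mass at least $\Delta$. This bounds the number of cuts.

Fix a heavy $t$. We follow a path from the root on which each cut loses at most a $\theta\Delta/8$ fraction of $G_t$. Let $X$ be the current cell and let $W=G_t\cap X$. So far at most a $\theta/8$ fraction has been lost, and hence $\mu(W)\ge\lambda/8$. If $|B|\le2$ and $B\not\subseteq Var(t)$, then $\mathbf E_{D_t}\chi_B=0$, and (4-3) gives
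$$\operatorname{avg}_W\chi_B\le\frac{\eta'+\theta/8}{1-\theta/8}\le\frac\theta2.\tag{4-4}$$
In particular, for $x_i\notin Var(t)$ the examples of $W$ with $v_i=0$ have mass at least $\lambda/32>\theta$. Thus $C\subseteq Var(t)$. If $X$ is final, we are done. Suppose it is not.

*An admissible cut exists.* Let $p'_j$ be the average of $\phi_j$ over $W$. If $B_s\not\subseteq Var(t)$, then $\chi_{B_s}$ has average more than $\theta$ over $X$ and at most $\theta/2$ over $W$. If $B_s\subseteq Var(t)$, then $\chi_{i_s}$ has average 1 over $W$. Its average over $X$ is less than $1-2\theta$, because $x_{i_s}\notin C$. Therefore
$$\operatorname{avg}_{u,v\in W}Z_u(v)=\frac1{2M}\sum_j(p'_j-p_j)^2\ge\frac{\theta^2}8.$$
Choose $u\in W$ with $\operatorname{avg}_WZ_u\ge\theta^2/8$.

Since $Z_u\le4$, at least a $\theta^2/64$ fraction of $W$ has $Z_u\ge\theta^2/16$. These examples have mass at least $\Delta$. Also $\langle(Z_u)_+\rangle_X\ge\lambda\theta^2/64$. As $\langle Z_u\rangle_X=0$ and $Z_u\ge-4$, the examples with $Z_u<0$ have mass at least $\lambda\theta^2/256\ge\Delta$.

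So every $y\in[0,\theta^2/16)$ gives two sides of mass at least $\Delta$. This interval contains at least $16/\lambda$ multiples of $2\Delta$. Their slabs are disjoint, and hence one has mass at most $\lambda/16$. In particular, $X$ is not discarded.

*Every admissible cut keeps $G_t$ almost intact.* Let $(u,y)$ be admissible and put $z=\mathbf E_{D_t}Z_u$. Under $D_t$, the function $Z_u$ is a constant plus $M$ independent summands, each of absolute value at most $2/M$. Its variance is thus at most $4/M$.

The function $(Z_u-z)^2$ has degree at most 4 and spectral norm at most 16. By (4-3) and Markov's inequality, the fraction of $G_t$ with $|Z_u-z|\ge\Delta/2$ is at most
$$\frac4{\Delta^2}\left(\frac4M+16\eta'\right)\le\frac{\theta\Delta}8.$$
If $|z-y|\le\Delta/2$, the slab would contain half of $G_t$ and have mass at least $\lambda/8$, contrary to admissibility. Hence $|z-y|>\Delta/2$. All examples of $W$ with $|Z_u-z|<\Delta/2$ then lie on one side, and the path continues to that side. □

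For a final cell $(X,C,R)$ that is a home, we use the following notation.

- $h_X$ is the disjunction of the heavy terms whose home is $X$.
- $H_X$ is the set of good examples that satisfy $h_X$.
- $\sigma_X=\kappa D(h_X)$ and $b_X=\mu(X-H_X)$.
- $U_X$ is the set of variables outside $C\cup R$.
- $V_X$ and $g_X$ are given by Lemma 4.2 for $h_X$ and $U_X$, and $I_X=I_{V_X}(h_X)$.

Sums over $X$ range over these cells, of which there are at most $k$.

**Proposition 4.5** We have $\sum_Xb_X\le4\beta$ and $\sum_X\sigma_XI_X\le11\varepsilon_0$. The formula $g=\bigvee_Xg_X$ has at most $k$ terms, and $\mathrm{err}(g)\le\varepsilon_1$.

**Proof.** Call a good example *lost* if it satisfies a heavy term but lies outside the home of that term. Lost examples have total mass at most $k\theta/8$. An example of $X-H_X$ is bad, or lost, or is a good example of a term that is not heavy. The cells are disjoint, so
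$$\sum_Xb_X\le2\beta+k\theta/8+(k\lambda+\eta)\le4\beta.$$
Every example of $H_X-X$ is lost. Hence $\sigma_X\le\mu(X)+k\theta/8+\eta$, and $\sum_X\sigma_X\le2$.

If $r=\infty$, then $U_X$ is empty and $I_X=0$. Otherwise take $B\subseteq U_X$ with $1\le|B|\le r$. Maximality of the family in PARTITION gives $\langle\chi_B\rangle_X\le\theta$. By (4-2),
$$\sigma_X\mathbf E_{D_{h_X}}\chi_B+\langle\chi_B\rangle_{X-H_X}\le\langle\chi_B\rangle_X+\mu(H_X-X)+\eta\le k\theta.$$
Apply Lemma 4.1, with $\nu$ the measure $\mu$ on $X-H_X$, and sum over the cells:
$$\sum_X\sigma_XI_X\le8a\beta+3a^3k^2\theta+2\varepsilon_0\le11\varepsilon_0.$$
The terms that are not heavy cover at most a fraction $k\lambda=\beta$ of $f$. Since $\kappa\ge1/2$,
$$\mathrm{err}(g)\le\beta+\sum_X2I_XD(h_X)\le\beta+44\varepsilon_0\le\varepsilon_1.\qquad\square$$

**Proposition 4.6** Every term of $g$ belongs to $\mathcal L$.

**Proof.** Let $t$ be heavy, with home $(X,C,R)$. As $C\subseteq Var(t)$, it suffices to show that MAKE_TERMS outputs the set $C\cup(Var(t)\cap R)$.

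Consider restrictions $\rho$ of at most $\ell$ variables of $R$ that assign 1 only inside $Var(t)$ and 0 only outside it. If $\rho$ assigns $z$ zeros, then $2^{-z}\ge2^{-\ell}\ge\theta$. By (4-3) and Proposition 4.4,
$$\mu(X_\rho)\ge\mu(G_t)(2^{-z}-\eta'-\theta/8)\ge\tfrac12\mu(G_t)2^{-z}.$$
Thus the potential $\Phi(\rho)=\mu(G_t)2^{-z}/\mu(X_\rho)$ is at most 2.

Suppose the output for $\rho$ is wrong at a variable $x_i$. This variable is not yet fixed by $\rho$.

- If $x_i\in Var(t)$, add $v_i=1$. This multiplies $\mu(X_\rho)$ by at most $3/4$.
- If $x_i\notin Var(t)$, add $v_i=0$. This multiplies $\mu(X_\rho)$ by less than $1/4$ and increases $z$ by one.

Either correction multiplies $\Phi$ by at least $4/3$, and $(4/3)^3>2$. The empty restriction has $\Phi\ge\lambda/4$. If $\ell=\lceil3\log(8/\lambda)\rceil$, the corrections therefore stop, with the right output, before $\ell$ variables are fixed.

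If $\ell=28k$, we first suppress other terms as in [OM]. Let $t'$ be a term of $h_X$ that meets $U_X$, and hence $V_X$. By non-redundancy, all other terms of $h_X$ can be made 0 by assigning at most $k-1$ zeros outside $Var(t')$. So a variable of $V_X$ is pivotal for $h_X$ at $2^{1-k}|t'|$ vectors or more. Proposition 4.5 gives $\kappa D(t')\le11\cdot2^{k-1}\varepsilon_0$.

Every term $t'\ne t$ of $h_X$ that misses $U_X$ has a variable in $R-Var(t)$. Let $\rho_0$ assign 0 to one such variable from each of these terms. Using $\varepsilon_0=ak\lambda\le4k^3\mu(G_t)$, we get
$$\mu(X_{\rho_0})\le\mu(G_t)+k(11\cdot2^{k-1}\varepsilon_0+\eta)+b_X\le29k^42^k\mu(G_t).$$
Hence $2/\Phi(\rho_0)\le58k^44^k\le2^{9k}$. Starting from $\rho_0$, there are fewer than $27k$ corrections, and fewer than $28k$ variables are fixed in all. □

It remains to analyze SELECT. The approximating polynomial below is nonnegative everywhere, which limits the harm a bad example can do.

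**Lemma 4.7** There is $d_0=O(d)$ with the following property. If $g$ is a satisfiable disjunction of at most $k$ terms of $\mathcal L_K$, some $p\in\mathcal P_K$ satisfies $p\ge0$ and $\sum_v|p(v)-g(v)|\le2\sqrt\xi\,|g|$.

**Proof.** Order the terms of $g$ as $t_1,t_2,\dots$. Let $g_j$ be the set of vectors whose first satisfied term is $t_j$. Regard its indicator $\psi_j$ as a function on the subcube $t_j$. We claim that, for some $d_0=O(d)$,
$$\sum_j|t_j|\sum_{|B|>d_0}\hat\psi_j(B)^2\le\xi|g|/2.\tag{4-5}$$
Each $\psi_j$ is the complement of a DNF with at most $k$ terms. So Fact 2.3, with $\xi/(2k)$, proves (4-5) for $d_0=O(\log^2(k/\xi))$.

We show that $d_0=\lceil(\log k)/\xi\rceil$ also works. Let $e_j$ count the edges of $t_j$ with exactly one end in $g_j$. Then $|t_j|\sum_B|B|\hat\psi_j(B)^2=e_j/2$.

The lower end of such an edge is in $g_j$, and so determines $j$. Its upper end $y$ is in some $g_i$ with $i<j$. Its direction is a variable of $t_i$ that is not pivotal for $g$ at $y$. All variables pivotal at $y$ belong to $t_i$, and they correspond to the edges leaving $g$ at $y$. By Fact 2.2 and $|g_i|\le2^{n-|Var(t_i)|}$,
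$$\sum_je_j\le\sum_i|g_i|\,|Var(t_i)|-|g|\log\frac{2^n}{|g|}\le\sum_i|g_i|\log\frac{|g|}{|g_i|}\le|g|\log k.$$
This proves the claim.

Discard from the definition of $\psi_j$ the earlier terms with more than $w'$ variables outside $t_j$. This changes $\psi_j$ on at most a $k2^{-w'}$ fraction of $t_j$, and leaves a function of $Y(t_j)$. Hence the squared coefficients of $\psi_j$ on sets $B\not\subseteq Y(t_j)$ sum to at most $k2^{-w'}\le\xi/(2k)$.

Let $q_j$ retain the coefficients of $\psi_j$ with $B\subseteq Y(t_j)$ and $|B|\le d_0$. Then
$$\sum_j\sum_{v\in t_j}(q_j-\psi_j)^2\le\xi|g|,\qquad\sum_j\sum_{v\in t_j}(q_j+\psi_j)^2\le4|g|.$$
Take $p=\sum_jt_jq_j^2$. Since $g=\sum_jt_j\psi_j^2$, the Cauchy–Schwarz inequality finishes the proof. □

**Lemma 4.8** Suppose a disjunction $g$ of at most $k$ terms of $\mathcal L$ has $\mathrm{err}(g)\le\varepsilon_1$. With probability at least $0.85$, either version of SELECT returns $h$ with $\mathrm{err}(h)\le\varepsilon$.

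**Proof.** For a set $h$ define $c_K(h)=1-D(h)+|h|/(2K)$. A direct calculation gives
$$c_{|f|}(h)=\tfrac12(1+\mathrm{err}(h)).\tag{4-6}$$

Let $\Lambda$ bound $|\mathcal L|$ and the number of spanning functions of each $\mathcal P_K$. Consider the sets $\{p>y\}$ with $p\in\mathcal P_K$ and $y\ge0$. They include all disjunctions from $\mathcal L_K$, and each lies within the union of $\mathcal L_K$. For such a set $h$, the sum $\sum_x\omega(x)h(x)$ is an unbiased estimate of $|h|/K$.

Apply Fact 2.5 to the good examples with accuracy $\varepsilon_1/4$, and to the reference points of each term with accuracy $\varepsilon_1/(4|\mathcal L|)$. With $m',m''=\mathrm{poly}(\Lambda,k/\varepsilon)$, the following holds with probability $0.95$: at most $2\beta m'$ examples are bad, and
$$|\hat c_K(h)-c_K(h)|\le\varepsilon_1\quad\text{for all $K$ and all these sets $h$.}\tag{4-7}$$
The proper version needs (4-7) only for at most $(|\mathcal L|+1)^k$ disjunctions. For it, $m'=\mathrm{poly}(k/\varepsilon)\log(|\mathcal L|+1)$ suffices.

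The largest term $t$ of $g$ satisfies $|t|/2\le|f|\le2k|t|$. So some guess $K^*$ lies in $[|f|,(1+\varepsilon_1)|f|]$. Drop the terms of $g$ of size less than $\varepsilon_1K^*/(2k)$. The resulting formula $g^*$ has its terms in $\mathcal L_{K^*}$ and has $\mathrm{err}(g^*)\le2\varepsilon_1$. By (4-6) and (4-7), $\hat c_{K^*}(g^*)\le1/2+2\varepsilon_1$. Thus $K^*$ passes the test in the proper version.

For the other version, Lemma 4.7 gives $p^*\ge0$ in $\mathcal P_{K^*}$ with $\sum_v|p^*(v)-g^*(v)|\le\varepsilon_1|f|/20$. This polynomial is determined before SELECT draws anything. Because $p^*\ge0$, the bad examples contribute at most $2\beta$ to $\hat c_{K^*}(p^*)$.

The good examples and reference points contribute to $\hat c_{K^*}(p^*)-\hat c_{K^*}(g^*)$ at most the corresponding weighted sum of $|p^*-g^*|$. That sum has expectation at most $3\varepsilon_1/40$. With probability $0.9$ it is at most $3\varepsilon_1/4$, and then $\hat c_{K^*}(p^*)\le1/2+3\varepsilon_1$. For every real function $p$,
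$$\int_0^1\hat c_K(\{p>y\})\,dy\le\hat c_K(p).$$
So $K^*$ passes the test in this version too.

SELECT therefore returns some $h$ at a guess $K\le K^*$. By (4-6) and (4-7),
$$1+\mathrm{err}(h)\le2(1+\varepsilon_1)c_K(h)\le(1+\varepsilon_1)(1+8\varepsilon_1)\le1+\varepsilon.\qquad\square$$

**Theorem 4.9** Let $d=\min\{\log^2(k/\varepsilon),\varepsilon^{-2}\log k\}$. Algorithm $L_r$ learns $k$-term MDNF to relative error $\varepsilon$ from $\mathrm{POS}^{\mathrm M}_\beta$ at rate $\beta=\varepsilon/(500a_r)$. The rates and running times are as follows.

| $r$ | Rate | Time |
|---|---|---|
| $1$ | $\Omega(\varepsilon/(k\log k))$ | $\mathrm{poly}(k/\varepsilon)\,n\log n+(k/\varepsilon)^{O(d)}n$ |
| $2$ | $\Omega(\varepsilon/(\sqrt k\log(k/\varepsilon)))$ | $\mathrm{poly}(k/\varepsilon)\,n^2\log n+(k/\varepsilon)^{O(d)}n$ |
| $\infty$ | $\varepsilon/500$ | $\mathrm{poly}(k/\varepsilon)\,n^{O(d)}$ |

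The proper version tolerates the same rates and uses $\mathrm{poly}(k/\varepsilon)\log n$ examples. Its running time is given by the table with $d$ replaced by $k\min\{k,\log(k/\varepsilon)\}$. In particular, it is polynomial in $n$ and $1/\varepsilon$ for every fixed $k$.

**Proof.** Propositions 4.3–4.6 and Lemma 4.8 give success probability at least $0.8$.

Let $r\le2$. PARTITION treats $O(1/\Delta)$ cells. For each it spends $O(mn^r)$ steps on frequencies and $m^2\,\mathrm{poly}(k/\varepsilon)$ steps on cuts. As $|R|\le2M$, the list has size $(k/\varepsilon)^{O(\ell)}$.

Next we bound $|Y(t)|$. If a term from a cell $(X,C,R)$ contributes to $Y(t)$, then $|C-Var(t)|\le w'$. That cell therefore contributes at most $w'+2M$ variables in total, and $|Y(t)|\le(w'+2M)/\Delta$. Since $\ell=O(d)$, we may take $\Lambda=(k/\varepsilon)^{O(d)}$.

The linear programs in SELECT have size $\mathrm{poly}(\Lambda,k/\varepsilon)$. Generating a point or evaluating a spanning function takes $O(n)$ steps. So SELECT takes time $\mathrm{poly}(\Lambda,k/\varepsilon)\,n$. In the proper version it takes time $(|\mathcal L|+1)^{O(k)}\,\mathrm{poly}(k/\varepsilon)\,n$.

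For $r=\infty$, use $|\mathcal L|\le(2n+1)^\ell$ and $|Y(t)|\le n$ instead. □

## 5 Limits on the tolerable error rate

The rate of $L_\infty$ is optimal up to a constant, by the method of induced distributions [KL]. Let $\varepsilon\le1/12$, choose $j$ with $3\varepsilon<2^{-j}\le6\varepsilon$, and let $n>j$. At rate $6\varepsilon$, the adversary can make the examples of $x_1$ look exactly like those of $x_1\vee x_2\cdots x_{j+1}$. No hypothesis has relative error at most $\varepsilon$ for both.

For the other two rates we use statistical queries [K]. The adversary fixes a distribution $Q$, and $P=(1-\beta)D+\beta Q$. The learner may be randomized and adaptive. It submits functions $\phi$ with values in $[-1,1]$ and receives $\mathbf E_P\phi$ within a tolerance $\tau$. It must succeed for every $Q$ and all such answers. With $q$ queries, its *complexity* is $q/\tau^2$.

The notation of this section is independent of Section 3. Let $k\ge3$, $w=\lfloor\log(k-1)\rfloor$ and $N=w2^w\le k\log k$. Let $h$ be the tribes formula, the disjunction of $2^w$ disjoint terms of length $w$. Its mean $\alpha$ lies in $[1/2,3/4]$, and $2^w\ge k/2$.

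**Lemma 5.1** In each of the following cases there are a number $b\ge0$ and a distribution $Q$ on $\{0,1\}^N$ such that the density $\Gamma$ of $(D_h+bQ)/(1+b)$, relative to the uniform distribution, has $\hat\Gamma(B)=0$ for $1\le|B|\le s$.

1. $s=1$, with $b\le4/k$ and $\|\Gamma\|_2^2\le k^k$.
2. $1\le s\le w$, with $b\le3(e^3w/s)^{s/2}/\sqrt k$ and $\|\Gamma\|_2^2\le2$.

**Proof.** (1) By symmetry and (2-1), all $\chi_i$ have the same mean $b$ under $D_h$, and $0\le b\le2^{-w}/\alpha\le4/k$. Let $Q$ be concentrated on the zero vector. Every density has squared norm at most $2^N\le k^k$.

(2) As in [DFTWW], we use the small low-degree part of $h$. Put $p=2^{-w}$. The terms are independent, so for $0\le x\le1$,
$$\sum_{B\ne\emptyset}x^{|B|}\hat h(B)^2=\Big((1-p)^2+p^2\big((1+x)^w-1\big)\Big)^{2^w}-\big((1-p)^2\big)^{2^w}\le p(1+x)^w.$$
The inequality holds because both bases lie in $[0,1]$. Let $h'$ be the part of $h$ of degrees $1,\dots,s$. Taking $x=s/w$ gives $\|h'\|_2^2\le p(ew/s)^s$.

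By Fact 2.4, the functional $\phi\mapsto\mathbf E[h'\phi]$ on functions of degree at most $s$ has norm at most $c=e^s\|h'\|_2$ with respect to $\|\phi\|_1$. The Hahn–Banach theorem gives a function $\psi$ with $|\psi|\le c$, with mean 0, and with $\hat\psi(B)=\hat h(B)$ for $1\le|B|\le s$.

Let $Q$ have density $1-\psi/c$ and put $b=c/\alpha$. Then $b$ obeys the stated bound, and $(1+b)\Gamma=(h-\psi)/\alpha+b$ has the required vanishing coefficients. Both $D_h$ and $Q$ have density at most 2. Hence $\Gamma\le2$ and $\mathbf E\Gamma^2\le2$. □

**Theorem 5.2** Let $k\ge3$, $\varepsilon\le1/10$ and $n\ge18(k\log k)^2+2\log(1/\varepsilon)$. Suppose an SQ algorithm learns $k$-term MDNF to relative error $\varepsilon$ at rate $\beta$, with arbitrary hypotheses.

1. If $\beta\ge80\varepsilon/k$, its complexity is at least $\frac13k^{-k}\left(\frac n{2k\log k}\right)^2$.
2. If $s$ is an integer with $1\le s\le\log k-1$ and $\beta\ge60\varepsilon\,(e^3(\log k)/s)^{s/2}/\sqrt k$, its complexity is at least $\frac16\left(\frac n{2k\log k}\right)^{s+1}$.

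In particular, for every fixed $\gamma>0$ and all sufficiently large $k$, the rate $\beta\ge\varepsilon k^{-1/2+\gamma}$ forces complexity $n^{\Omega_\gamma(\log k)}$.

**Proof.** Choose $j\ge0$ with $10\varepsilon\le2^{-j}<20\varepsilon$. Name the variables $y_0,\dots,y_j,z_1,\dots,z_{n'}$, where $n'\ge n/2\ge9N^2$. For a uniformly random injection $\pi$ of the $N$ variables of $h$ into the $z$ variables, take the target
$$f_\pi=y_0\vee\big(y_1\cdots y_j\wedge h(z_\pi)\big).$$
It has $2^w+1\le k$ terms. Let $E$ be the event $y_0=0,\ y_1=\dots=y_j=1$. Its probability $u$ under $D_{f_\pi}$ is at most $2^{-j}$ and does not depend on $\pi$.

Take $b,Q,\Gamma$ from the corresponding part of Lemma 5.1. Let $Q_\pi$ be supported on $E$, with $z_\pi$ drawn from $Q$ and the other $z$ variables independent and uniform. Put
$$P_\pi=(D_{f_\pi}+ubQ_\pi)/(1+ub).$$
The adversary can produce $P_\pi$, since $ub\le20\varepsilon b\le\beta$. Outside $E$, this distribution does not depend on $\pi$. Given $E$, the vector $z$ has density $\Gamma(z_\pi)$. Let $P_0$ be obtained by replacing this density with 1.

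For a query $\phi$, let $\phi_E(z)$ be its restriction to $E$. By the Cauchy–Schwarz inequality,
$$(\mathbf E_{P_\pi}\phi-\mathbf E_{P_0}\phi)^2\le\|\Gamma\|_2^2\sum_{|B|>s}\hat\phi_E(\pi B)^2.$$
A fixed set of $i$ variables lies in the image of $\pi$ with probability at most $(N/n')^i$. By Parseval's identity, the right side has expectation at most $\zeta=\|\Gamma\|_2^2(N/n')^{s+1}$.

Let the oracle answer $\mathbf E_{P_0}\phi$ whenever this is legal. Fix the learner's random choices and consider the run in which all answers come from $P_0$. By Markov's inequality, this is the actual run except with probability $q\zeta/\tau^2$ over $\pi$. Its output $g$ does not depend on $\pi$.

If $\pi$ and $\pi'$ have disjoint images, then
$$\frac{|f_\pi\triangle f_{\pi'}|}{|f_\pi|}=\frac{2^{-j}\cdot2\alpha(1-\alpha)}{1+2^{-j}\alpha}\ge\frac3{14}\,2^{-j}>2\varepsilon.$$
So $g$ cannot succeed for both. Two independent images meet with probability at most $N^2/n'\le1/9$. Hence $g$ succeeds for at most a third of all $\pi$. We conclude that $2/3\le1/3+q\zeta/\tau^2$, which gives (1) and (2).

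For the last assertion take $s=\lfloor c\log k\rfloor$, with $0<c<1/2$ so small that $c\log(e^3/c)\le\gamma$. Then $(e^3(\log k)/s)^{s/2}\le k^{\gamma/2}$, so (2) applies for large $k$. Finally, $n/(2k\log k)\ge\sqrt n$. □

Taking $s$ constant shows that, for fixed $\varepsilon\le 1/10$, an SQ algorithm with any fixed exponent of $n$ can exceed the rate of $L_2$ by at most a power of $\log k$. This holds whatever its dependence on $k$. We do not prove a corresponding lower bound outside the SQ model.

## 6 Learning with one-sided error

We finally return to the exact requirement of [OM], that the hypothesis be in $k$-term MDNF and have no false positives.

**Theorem 6.1** For each fixed $k\ge2$, $k$-term MDNF is properly learnable with one-sided error at rate $\varepsilon2^{-k}/(4000k)$, in time polynomial in $n$ and $1/\varepsilon$. For sufficiently large $n$, no algorithm learns it with one-sided error at rate $2^{-k}$, even for $\varepsilon=1/2$. Thus the supremum $c_k$ of the constants permitted in Theorem 5.3 of [OM] satisfies
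$$\frac{2^{-k}}{4000k}\le c_k\le2^{1-k}.$$

**Proof.** Run the proper version of $L_\infty$ with accuracy $\varepsilon'=\varepsilon2^{-k}/(8k)$, obtaining $g$. Compute $|g|$ by inclusion and exclusion, and delete the terms of size less than $\varepsilon|g|/(4k)$. Since $|f|/2<|g|<2|f|$, the result misses less than an $\varepsilon$ fraction of $f$.

Suppose a remaining term $t$ does not imply $f$. Then every term of $f$ has a variable outside $Var(t)$. Setting at most $k$ such variables to 0 shows that
$$|t-f|\ge2^{-k}|t|>\varepsilon'|f|.$$
This contradicts $\mathrm{err}(g)\le\varepsilon'$. The proper version relies only on Hoeffding bounds over finite families. Multiplying its sample sizes by $O(\log(1/\delta))$ therefore gives the confidence $1-\delta$ required in [OM].

For the negative part, take disjoint sets $B_1,\dots,B_J$ of $k$ variables other than $x_1$, and put $f_j=x_1\wedge\bigvee_{x\in B_j}x$. Each $f_j$ misses exactly a $2^{-k}$ fraction of $x_1$. At rate $2^{-k}$, the adversary can thus make the examples uniform on $x_1$ for every $j$.

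The learner's output then has the same distribution for all $J$ targets. So some output $g$ succeeds for at least $2J/3$ of them. It lies in their intersection, and hence $|g|\le(1-2^{-k})^{2J/3}2^{n-1}$. It also covers half of one of them, and hence $|g|\ge\frac38\,2^{n-1}$. These bounds are incompatible for large $J$. □

## References

[AB] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

[CM] S. Chen and A. Moitra, "Beyond the low-degree algorithm: mixtures of subcubes and their applications", *Proc. STOC*, 2019.

[DDS] A. De, I. Diakonikolas and R. A. Servedio, "Learning from satisfying assignments", *Proc. SODA*, 2015. See also arXiv:1211.1722.

[DFTWW] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan and K. Wimmer, "Approximate resilience, monotonicity, and the complexity of agnostic learning", *Proc. SODA*, 2015.

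[DKS] I. Diakonikolas, D. M. Kane and A. Stewart, "List-decodable robust mean estimation and learning mixtures of spherical Gaussians", *Proc. STOC*, 2018.

[F] V. Feldman, "Learning DNF expressions from Fourier spectrum", *Proc. COLT*, 2012.

[FG] M.-H. Foroughmand-Araabi and S. Goliaei, "Non-evolvability of monotone DNF under the uniform distribution", arXiv:2611.39749, 2026.

[H60] T. E. Harris, "A lower bound for the critical probability in a certain percolation process", *Proc. Cambridge Philos. Soc.*, 56, 1960.

[H64] L. H. Harper, "Optimal assignments of numbers to vertices", *J. SIAM*, 12, 1964.

[K] M. Kearns, "Efficient noise-tolerant learning from statistical queries", *J. ACM*, 45, 1998.

[KKMS] A. T. Kalai, A. R. Klivans, Y. Mansour and R. A. Servedio, "Agnostically learning halfspaces", *SIAM J. Comput.*, 37, 2008.

[KL] M. Kearns and M. Li, "Learning in the presence of malicious errors", *SIAM J. Comput.*, 22, 1993.

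[KLM] R. M. Karp, M. Luby and N. Madras, "Monte-Carlo approximation algorithms for enumeration problems", *J. Algorithms*, 10, 1989.

[LMN] N. Linial, Y. Mansour and N. Nisan, "Constant depth circuits, Fourier transform, and learnability", *J. ACM*, 40, 1993.

[O] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[OM] T. Ohguro and A. Maruoka, "A learning algorithm for monotone k-term DNF", *RIMS Kôkyûroku*, 731, 1990, pp. 84–96.

[S] R. A. Servedio, "On learning monotone DNF under product distributions", *Information and Computation*, 193, 2004.

[SM] Y. Sakai and A. Maruoka, "Learning monotone log-term DNF formulas under the uniform distribution", *Theory of Computing Systems*, 33, 2000, pp. 17–33.

[V84] L. G. Valiant, "A theory of the learnable", *Communications of the ACM*, 27, 1984.

[V85] L. G. Valiant, "Learning disjunctions of conjunctions", *Proc. IJCAI*, 1985.
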